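# Each Bit (Almost) Halves the Budget in the Best Arm Identification Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification with a fixed budget $T$ and $K$ arms with rewards in $[0,1]$. Carpentier and Locatelli (2016) showed that a learner who is not given the complexity $H$ cannot reach an error of order $\exp(-T/H)$: a factor $\log K$ is lost in the exponent. We ask how many bits of information about the problem are needed to recover this factor. We prove that the best hint with $B=o(\log K)$ possible values reduces it to
$$(1+o(1))\frac{\log K}{2B},$$
and that $\log_2\log K+O(1)$ bits are necessary and sufficient to make it constant. Our hint depends only on the ratios between the gaps. In contrast, no finite number of bits about $H$ improves even the leading constant. For longer hints, which may depend on the labels of the arms, the optimal factor is $B^{-1+o(1)}$ from superpolylogarithmic $B$ up to $B=K/4$.

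**Keywords:** Bandit Theory, Best Arm Identification, Fixed Budget, Price of Adaptation, Advice Complexity.

## 1. Introduction

In fixed budget best arm identification, a learner draws $T$ samples adaptively from $K$ distributions and must then name the one with the highest mean. The difficulty of a problem is measured by $H$, the sum of the inverse squared gaps. Up to constants in the exponent, the best error probability that can be guaranteed is
$$\exp\Big(-\frac{T}{H}\Big)\qquad\text{or}\qquad \exp\Big(-\frac{T}{\log(K)H}\Big),$$
according to whether or not the learner is given $H$. The upper bounds are due to Audibert et al. (2010). Carpentier and Locatelli (2016) proved that the $\log K$ is unavoidable, and interpreted it as the price of adapting to $H$.

These two situations are far apart. Since $H$ is unbounded, no fixed number of bits specifies it even within a factor of two, so the first bound uses infinitely many differently tuned strategies. The lower bound says that one strategy is not enough. Are finitely many enough, and if so, how many? Equivalently, how much must the learner be told?

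We show that the number of strategies needed is of order $\log K$. More precisely, a hint with $B$ values gives an error of order
$$\exp\Big(-\frac{T}{(1+\log(K)/B)\,H}\Big),$$
and we find the exact leading constant when $B=o(\log K)$. The hint is a rounded version of a scale free quantity that we call the *depth* of the problem. The depth is a variant of the quantity $h^*$ in the lower bound of Carpentier and Locatelli. Thus the quantity that measures the price also removes it, once it is known up to an additive constant.

Two more obvious approaches fail. A hint that quantizes $H$ gains nothing to first order, whatever $B$ is. A hint that selects a schedule for Successive Rejects from the gaps needs $B=K^{\Omega(1)}$ values to remove the price. We also show that further bits remain useful after the price has been removed: each one almost halves the budget, until the hint is nearly long enough to name the best arm.

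Section 2 gives the setting and Section 3 reviews earlier work. The results are stated in Section 4 and proved in Section 5. Section 6 deals with wrong hints.

## 2. Setting

**Learning setting.** A problem $\mathcal G$ consists of $K\ge2$ distributions on $[0,1]$ with means $\mu_a$. We assume that there is a unique best arm $a^*$, and write $d_a=\mu_{a^*}-\mu_a$ for the gap of arm $a$. Given a budget $T$, a strategy makes at most $T$ pulls, sequentially and possibly at random, observes independent rewards, and returns an arm. Logarithms are natural unless indicated, and $C$ denotes a universal constant that may change from line to line.

**Problem dependent complexity.** Let $m=K-1$, and let $\Delta_1\le\dots\le\Delta_m$ be the gaps of the suboptimal arms. We set
$$H=\sum_{k=1}^m\frac1{\Delta_k^{2}},\qquad H_2=\max_{1\le k\le m}\frac{k}{\Delta_k^{2}}.$$
Our ranks do not count the best arm. Hence $H_2\le H$, and $H_2$ is within a factor of two of its usual definition.

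**Hints and objective.** A *hint* with $B$ values is a map from problems to $\{1,\dots,B\}$ that does not depend on $T$. A *learner* consists of $B$ strategies, and on each problem it runs the one designated by the hint. Let $e_T(\mathcal G)$ be its probability of not returning $a^*$. Its *price* is
$$\sup_{\mathcal G}\ \limsup_{T\to\infty}\ \frac{T}{H(\mathcal G)\log(1/e_T(\mathcal G))}.$$
We write $\Lambda(K,B)$ for the infimum of the price over all hints and learners. We also consider three restrictions.

- For $\Lambda_{\rm shape}(K,B)$, the hint depends only on the ratios $\Delta_k/\Delta_1$.
- For $\Lambda_{H}(K,B)$, the hint depends only on $H$.
- For $\Lambda_{\rm fix}(K,B)$, the hint depends only on $(\Delta_1,\dots,\Delta_m)$ and every strategy has a *fixed schedule*. This means that for each $T$ there are deterministic integers $n_1\ge\dots\ge n_K$, with sum at most $T$, such that the $j$-th most pulled arm is always pulled at most $n_j$ times.

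## 3. Literature review

**Without side information.** The case $B=1$ is understood to first order.

- *Upper bounds.* Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013) have price $O(\log K)$. Khair and Komiyama (2026) optimize the schedule and obtain $\frac12\log K+O(1)$ for rewards in $[0,1]$.
- *Lower bounds.* Carpentier and Locatelli (2016) prove that the price is $\Omega(\log K)$ by flipping one arm at a time above the others, a construction related to that of Kaufmann et al. (2016). Degenne (2023) and Goldberger (2026) give versions relative to the static oracle. Khair and Komiyama (2026) obtain the sharp constant for Gaussian arms. The last two papers place the arms at widely separated scales, and we borrow this device.

The strategies above have fixed schedules, as do those of Shahrampour et al. (2017). Wang et al. (2023) let the rejection times depend on the data. Komiyama et al. (2022) bound the minimax rate for an arbitrary complexity measure by the value of a one-shot game, and Komiyama et al. (2025) attain half of this value. The latter also track an allocation whose weights are the empirical terms of $h^*$, normalized by their sum. Our strategy uses related weights, but uses their running sum as a clock.

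**With side information.** The price is constant if the learner knows $H$ within a constant factor (UCB-E, Audibert et al., 2010) or knows the best mean (Locatelli et al., 2016). Neither is a finite hint. A geometric grid of the values of $H$ that matter at budget $T$ has about $\log_2(T/K)$ points, and a similar grid appears in the reduction of Balagopalan et al. (2026). Such a grid gives $O(\log K)$ strategies when $H$ is known to be polynomial in $K$, but no bound in general. A recent preprint (arXiv:2612.46213) studies the cost of trusting a predicted shortlist of arms.

Measuring side information in bits is standard for online algorithms (Emek et al., 2011). We know of no earlier result on the trade-off between the length of a hint and the fixed budget error exponent.

## 4. Main results

We first state the results in terms of the price, and then give the strategies and their finite budget guarantees.

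### 4.1 First formulation of our results

**Theorem 1.** *Let $K\ge2$, $B\ge1$ and $W=\log(K)/B$. Then*
$$\frac1{2B}\log\frac{K}{B+1}\ \le\ \Lambda(K,B)\ \le\ \Lambda_{\rm shape}(K,B)\ \le\ \frac W2+C\big(1+W^{3/4}\big),$$
*and $\Lambda_{\rm shape}(K,B)\ge1/2$.*

This has three consequences.

- If $B=o(\log K)$, both $\Lambda$ and $\Lambda_{\rm shape}$ equal $(1+o(1))\log(K)/(2B)$. Each bit halves the price, and information about the labels or the scale brings no further gain.
- For all $K$ and $B$, $\Lambda_{\rm shape}$ is of order $1+\log(K)/B$.
- Of order $\log K$ strategies are necessary and sufficient for every problem to be solved by one of them at the rate $\exp(-T/(CH))$.

The next theorem shows that the two obvious kinds of hint are much weaker.

**Theorem 2.** *For all $K\ge2$ and $B\ge1$,*
$$\Lambda_H(K,B)\ge\frac12\log\frac K2,\qquad \Lambda_{\rm fix}(K,B)\ge\frac{\lfloor\log_4(K/2)\rfloor}{22\log_2(2B)}.$$

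The first bound does not depend on $B$, and matches the price without any hint to first order. It relies on $H$ being unbounded. The second shows that fixed schedules need $\Omega(\log K)$ bits for a constant price, which is exponentially more than in Theorem 1.

Hints that depend on the labels can bring the price below any constant.

**Theorem 3.** *If $K\ge16$ and $\log K\le B\le K$, then*
$$\Lambda(K,B)\le\frac1B\exp\Big(C\sqrt{\log B\,\log\log K}\Big).$$

With Theorem 1, this gives $\Lambda(K,B)=B^{-1+o(1)}$ whenever $\log B/\log\log K\to\infty$ and $B\le K/4$.

### 4.2 Technical and stronger formulation of the results

**The depth.** Fix an integer $s\ge1$ and $\theta\in(0,1]$, and set
$$\gamma=s^{-1/2},\qquad\beta=\frac1{144s},\qquad L=\frac{16}{\beta\theta}.$$
A reader interested only in orders of magnitude can take $s=\theta=1$. For positive numbers $g=(g_k,\dots,g_m)$, define
$$\Psi_k(g)=\max\Big\{\max_{j\ge k}\frac j{g_j^2},\ \theta\Big(\frac k{g_k^2}+\sum_{j>k}\frac1{g_j^2}\Big)\Big\},\qquad \rho_k(g)=\max\big\{k-s,\ \beta g_k^2\Psi_k(g)\big\}.$$
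We extend $g_k^2\Psi_k(g)$ and $\rho_k(g)$ to $g_k=0$ by continuity. Without an argument, $\Psi_k$ and $\rho_k$ are evaluated at the true gaps, and $\Psi=\Psi_1=\max\{H_2,\theta H\}$. The *depth* of the problem is
$$h=\sum_{k=1}^m\frac1{\rho_k}.$$
It depends only on the ratios of the gaps.

For comparison, Carpentier and Locatelli define $h^*=\sum_k1/(\Delta_k^2H(k))$, where $H(k)=\Delta_k^{-2}+\sum_{j\ne k}(\Delta_k+\Delta_j)^{-2}$. For $s=\theta=1$ we have $\Psi_k/4\le H(k)\le\Psi_k$, and so $h^*/4\le h\le144h^*$.

**The strategy.** *Clocked Rejects* receives a budget $T>K$ and an interval $[t,t+w]$. It sets
$$N=\frac{T-K}{w+2^{21}L},\qquad f(c)=\min\big\{1,\,4^{\,5+(c-t)/L}\big\}.$$
It pulls every arm once and sets its clock to $c_m=0$. It then runs the stages $k=m,\dots,1$. During stage $k$, there are $k+1$ arms alive, all pulled the same number $n$ of times.

1. Let $\hat g$ be the difference between the largest and the smallest empirical mean of the arms alive, and let $\hat\rho=\rho_k(\hat g,\hat g_{k+1},\dots,\hat g_m)$.
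2. Test whether $n\hat\rho\ge Nf(c_k)$. If not, pull every arm alive once more and go back to 1.
3. If so, record $\hat g_k=\hat g$, $\hat\rho_k=\hat\rho$ and $n_k=n$. Set $c_{k-1}=c_k+1/\hat\rho_k$ and reject an arm with smallest empirical mean.

The last arm alive is returned. If the budget would be exceeded, or if $\hat g_k=0$ is recorded, the strategy stops and returns an arbitrary arm.

**Theorem 4.** *On every problem with $h\in[t,t+w]$, the error probability of Clocked Rejects is at most*
$$3TK^s\exp\Big(-\frac{2(T-K)}{(1+2\gamma)^2\,(w+2^{21}L)\,\max\{H_2,\theta H\}}\Big).$$

The idea is as follows. As long as $\Psi_k$ is much smaller than $\Psi$, the rejections are easy, and the gaps can be estimated with geometrically small relative errors at a geometrically small cost. The clock then follows the true partial sums of $1/\rho_k$ up to an additive constant. Once $\Psi_k$ is comparable to $\Psi$, only a bounded amount of depth remains. Knowing $h$ therefore tells the strategy when to spend its budget.

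**Corollary 5.** *For all $K$, $B$ and $s$, there is a learner whose hint has $B$ values and depends only on the ratios of the gaps, such that for every problem and every $T>K$,*
$$e_T\le3TK^s\exp\Big(-\frac{2(T-K)}{(1+2/\sqrt s)^3\,\big(H_2\log(K)/B+Cs^{3/2}H\big)}\Big).$$

**Longer hints.** A hash of the label of $a^*$ with $q$ values should divide the complexity by about $q$. However, a fixed hash function fails on some problems, and a random one fails with a probability that does not decay with $T$. The hint must therefore also name the hash function. With polynomial hashing, as in Linial (1992), this uses $q^2$ values and gains at best a factor $\sqrt B$. A related difficulty arises in deterministic compression with uncertain priors (Haramaty and Sudan, 2016).

We instead use one short hash function over many rounds, a familiar idea in derandomization. In each round, the learner uses samples to remove the collisions.

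**Theorem 6.** *Let $M=\lceil\log_2K\rceil+1$, let $R\ge1$ be an integer and let $\Gamma\ge2$. There is a learner whose hint has at most $(64R\Gamma M^4)^{R+1}$ values, such that for every problem and every $T\ge RMK$,*
$$e_T\le R\,(2K^2)^K\exp\Big(-\frac{(\Gamma^R-1)\,T}{288RM^2H}\Big).$$

We have not optimized the numerical constants or the prefactors.

## 5. Proof of the theorems

### 5.1 Proof of Theorem 4

**Step 1: Properties of the depth.** With $x_j=(g_k/g_j)^2$, we have
$$g_k^2\Psi_k(g)=\max\Big\{k,\ \max_{j>k}jx_j,\ \theta\Big(k+\sum_{j>k}x_j\Big)\Big\}.$$
We use the following facts.

(a) Both $g_k^2\Psi_k(g)$ and $\rho_k(g)$ are nondecreasing in each $x_j$. If every $x_j$ is multiplied by at most $\kappa\ge1$, they are multiplied by at most $\kappa$.

(b) $\Psi_k(g)$ is nonincreasing in each argument and homogeneous of degree $-2$. For $k\le k'$ we have $\Psi_k(g)\ge\Psi_{k'}(g)/2$, because $\Psi_k(g)$ is at least both $\max_{j\ge k'}j/g_j^2$ and $\theta\sum_{j>k'}g_j^{-2}$.

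(c) At the true gaps, $\Psi_k$ is nonincreasing in $k$, $\rho_k$ is nondecreasing in $k$, and
$$\beta k\le\beta\Delta_k^2\Psi_k\le\rho_k\le\Delta_k^2\Psi_k.$$
Indeed, $\Psi_k=\max\{\max_jj\,v_{kj},\ \theta\sum_jv_{kj}\}$, where $v_{kj}=\max(\Delta_k,\Delta_j)^{-2}$ and $1\le j\le m$. As $k$ grows, $v_{kj}$ does not increase and $\Delta_k^2v_{kj}$ does not decrease.

Define the *level* $l_k\ge0$ of stage $k$ as the integer satisfying $16^{-l_k-1}\Psi<\Psi_k\le16^{-l_k}\Psi$. It is nondecreasing in $k$. If $k$ is the smallest index of level $l$, then $\sum_{j\ge k}\Delta_j^{-2}\le\Psi_k/\theta\le16^{-l}\Psi/\theta$. By (c),
$$\sum_{j:\,l_j=l}\frac1{\rho_j}\le\frac{16^{l+1}}{\beta\Psi}\cdot\frac{16^{-l}\Psi}{\theta}=L.\tag{1}$$
Consequently, the partial sums $h_k=\sum_{j>k}1/\rho_j$ satisfy
$$h_k\ge h-(l_k+1)L.\tag{2}$$

Call stage $k$ *early* if $l_k\ge4$, and *late* otherwise. The late stages are $k_0,\dots,1$ for some $k_0\ge1$. For early stages set $\eta_k=2^{-l_k-2}\le1/64$. By (1),
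$$\sum_{k\text{ early}}\frac{16\eta_k}{\rho_k}\le L.\tag{3}$$

**Step 2: A high probability event.** Let $\hat\mu_{a,n}$ be the mean of the first $n$ rewards of arm $a$, and set
$$u=\frac{N}{(1+2\gamma)^2\Psi},\qquad r_n=\sqrt{u/n}.$$
Let $\xi$ be the event that, for every $n\le T$, all arms satisfy $|\hat\mu_{a,n}-\mu_a|\le r_n$, and fewer than $s$ arms satisfy $\hat\mu_{a,n}-\mu_a>\gamma r_n$. By Hoeffding's inequality and the independence of the arms,
$$\mathbb P(\xi^c)\le T\big(2Ke^{-2u}+K^se^{-2s\gamma^2u}\big)\le3TK^se^{-2u}.$$
This is the announced bound, so it suffices to show that the strategy returns $a^*$ on $\xi$.

From now on we work on $\xi$. We analyze the run without the budget limit, with the convention $\hat\mu_{a,n}=\mu_a$ for $n>T$. Every stage ends, since $\hat\rho\ge\beta k$. Step 5 shows that this run makes at most $T$ pulls, so that it is the actual run.

Consider a test in stage $k$ with $a^*$ alive, and write $r=r_n$. Let $D_k\ge\Delta_k$ be the largest gap of an arm alive. Let $z$ be the empirical mean of $a^*$ minus the smallest empirical mean of an arm alive. If $z>0$, then $a^*$ is not rejected. We have
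$$\Delta_k-2r\le z\le\hat g\le\min\{z,D_k\}+2r.\tag{4}$$
If $k>s$, at least $s$ arms alive have gap at least $\Delta_{k-s}$, and one of them is overestimated by at most $\gamma r$. Hence
$$z\ge\Delta_{k-s}-(1+\gamma)r\qquad\text{if }k>s.\tag{5}$$

**Step 3: The clock is accurate in the early stages.** We show by downward induction that, at the end of every early stage $k$, the arm $a^*$ is alive and
$$r_{n_k}\le\eta_k\Delta_k,\qquad(1+16\eta_k)^{-1}\le\hat\rho_k/\rho_k\le1+16\eta_k.\tag{6}$$

Let $k\ge k_0$, and assume the claim for all $j>k$. Put $\eta=\eta_k$ if $k$ is early, and $\eta=1/64$ if $k=k_0$. Then $\eta_j\le\eta$ for all $j>k$. Put $\lambda=(1-2\eta)^{-1}\le32/31$.

By (3) and (6) the clock is accurate, and (2) together with $h\ge t$ then bounds $f$ from below:
$$|c_k-h_k|\le L,\qquad f(c_k)\ge\min\{1,4^{3-l_k}\}.\tag{7}$$
We also have
$$D_k\le\lambda\Delta_k.\tag{8}$$
Indeed, if $D_k>\Delta_k$, then an arm of gap at most $\Delta_k$ was rejected at some stage $j>k$. It had the smallest empirical mean, so $D_j\le\Delta_k+2r_{n_j}\le\Delta_k+2\eta D_j$. Since $D_k\le D_j$, this gives (8).

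The same argument applies to the previous stages. With (4) and $\lambda+2\eta\le\lambda^2$, it gives
$$\lambda^{-1}\Delta_j\le\hat g_j\le\lambda^2\Delta_j\qquad(j>k).\tag{9}$$

Now let $k$ be early. By (c) and (7),
$$\frac{u\rho_k}{Nf(c_k)}\le\frac{16^{-l_k}\Delta_k^2}{4^{3-l_k}}=\Big(\frac{\eta\Delta_k}2\Big)^2.\tag{10}$$
At the successful test, put $y=r/\Delta_k$. By (4), (8), (9) and (a), $\hat\rho\le\lambda^2(\lambda+2y)^2\rho_k$. Since $n=u/r^2$ and $n\hat\rho\ge Nf(c_k)$, inequality (10) gives $y\le\frac\eta2\lambda(\lambda+2y)$. Therefore $y\le\eta$. This is the first part of (6), and it implies $z>0$ by (4).

At any test of stage $k$ with $r\le\eta\Delta_k$, the value $\hat g$ also obeys the bounds in (9), with $j=k$. By (a), $\hat\rho/\rho_k$ then lies between $\lambda^{-6}$ and $\lambda^6$. Since $\lambda^6\le(1-12\eta)^{-1}\le1+16\eta$, the induction is complete.

The last argument also bounds the length of the stage. Set
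$$b_k=(1+16\eta_k)\frac{Nf(c_k)}{\rho_k}\qquad(k\text{ early}).$$
A test with $n\ge b_k$ has $r\le\eta\Delta_k$ by (10), and therefore succeeds.

**Step 4: The best arm survives the late stages.** By (7), $f(c_{k_0})=1$. Hence $f(c_k)=1$ in all late stages. We show by downward induction that the successful test of each late stage has $z\ge\gamma\Delta_k/3$. By (4) and (9), we may assume that $\hat g_j\ge\gamma\Delta_j/3$ for all $j>k$.

We first claim that, at this test,
$$\max\{\hat g,\Delta_k\}\le4r\quad\Longrightarrow\quad k>s\ \text{ and }\ (1+2\gamma)r\le\Delta_{k-s}.\tag{11}$$
Under the premise, (a) and (b) give
$$n\beta\hat g^2\Psi_k(\hat g,\hat g_{k+1},\dots)\le16\beta u\,\Psi_k(4r,\hat g_{k+1},\dots)\le\frac{144\beta}{\gamma^2}u\Psi_k=u\Psi_k<N.$$
The test succeeds, so we must have $n(k-s)\ge N$. Thus $k>s$ and $(1+2\gamma)^2r^2\le(k-s)/\Psi\le\Delta_{k-s}^2$, which proves (11).

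If $z\ge\Delta_k/3$, the induction step is done. Otherwise (4) gives $\Delta_k<3r$ and $\hat g<3r$. Then (11) and (5) give $z\ge\gamma r\ge\gamma\Delta_k/3$. So $a^*$ is never rejected, and no $\hat g_k$ vanishes.

We next bound the lengths of the late stages. The successful test of stage $k_0$ has $r\le\Delta_{k_0}$. Otherwise (4) and (8) would give $\hat g\le4r$, and (11) would give a contradiction. By (4), (8) and (9), it follows that $\hat g_j\le4\Delta_j$ for all $j\ge k_0$. Set
$$b_k=\frac{2^{23}N}{\beta\Psi\Delta_k^2}\qquad(k\text{ late}).$$
A test of a late stage $k$ with $n\ge b_k$ has $r\le\Delta_k/4$. Hence $\hat g\ge\Delta_k/2$, and also $\hat g\le4\Delta_k$ if $k=k_0$. By (b),
$$\Psi_k(\hat g,\hat g_{k+1},\dots)\ge\Psi_{k_0}/32\ge2^{-21}\Psi.$$
So $\hat\rho\ge N/b_k$, and the test succeeds.

**Step 5: The budget.** We have $b_k\ge b_{k+1}$ for every $k$. Among the early stages and among the late stages, this follows from the monotonicity of $\eta_k$, $c_k$, $\rho_k$ and $\Delta_k$. At the junction, (c) gives
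$$b_{k_0+1}\le\frac{2N}{\rho_{k_0}}\le\frac{2^{17}N}{\beta\Psi\Delta_{k_0}^2}\le b_{k_0}.$$
It follows that $n_k\le1+b_k$ for all $k$. The total number of pulls is therefore
$$n_1+\sum_{k=1}^mn_k\le K+\sum_{k\text{ early}}b_k+2\sum_{k\text{ late}}b_k.$$
Since $\Psi\ge\theta H$, the last term is at most $2^{24}N/(\beta\theta)=2^{20}NL$.

For the early stages we use (3), (7), the monotonicity of $f$, and $h_{k-1}-h_k=1/\rho_k$:
$$\frac1N\sum_{k\text{ early}}b_k\le L+\sum_{k=1}^m\frac{f(h_k+L)}{\rho_k}\le L+\int_0^hf(x+L)\,dx\le L+\int_{-\infty}^{t+w+L}f(x)\,dx\le w+8L.$$
The total is at most $K+N(w+2^{21}L)=T$. ∎

### 5.2 Proof of Corollary 5

Since $\rho_k\ge\max\{k-s,\beta k\}$, every problem satisfies
$$h\le144s(1+\log s)+1+\log K\le\log K+300s^{3/2}.$$
Let $w=(\log K+300s^{3/2})/B$. The hint is an index $b$ with $h\in[(b-1)w,bw]$, and the learner runs Clocked Rejects on this interval.

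Write $2^{21}L=As/\theta$ with $A=9\cdot2^{29}$, and choose $\theta=\min\{1,As^{3/2}/w\}$. If $\theta<1$, then $As/\theta=\gamma w$. If $\theta=1$, then $w\le As^{3/2}$. In both cases,
$$(w+2^{21}L)\max\{H_2,\theta H\}\le(1+\gamma)\max\{wH_2,\ As^{3/2}H\}.$$
Since $wH_2\le H_2\log(K)/B+300s^{3/2}H$, Theorem 4 gives the result. ∎

### 5.3 Proof of Theorem 6

**Step 1: A chain of blocks.** Label the arms $0,\dots,K-1$. For $0\le j<M$, a *block* of height $j$ is the set of arms with a given value of $\lfloor a/2^j\rfloor$, and this value is its *index*. A block of positive height has at most two *halves*, which are blocks of the height below. Put
$$\sigma^2=\frac{\Gamma^R-1}{H},\qquad p_a=\frac{\sigma^2}{\max(\sigma,d_a)^2},\qquad p(S)=\sum_{a\in S}p_a.$$
The best arm has weight $1$, and the total weight is at most $\Gamma^R$.

Let $A_1$ be the set of all arms. Given $A_i$, let $J_i\subseteq A_i$ be the lowest block that contains $a^*$ and satisfies $p(J_i)\ge p(A_i)/\Gamma$. Let $A_{i+1}$ be the half of $J_i$ that contains $a^*$, or $J_i$ itself if its height is $0$. Then $p(A_{i+1})\le\max\{1,p(A_i)/\Gamma\}$. Hence $p(A_R)\le\Gamma$ and $J_R=\{a^*\}$.

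Sort the weights in $J_i$ in decreasing order and group their ranks dyadically. There are at most $M$ groups. So there is a power of two $n_i\le|J_i|$ such that the $n_i$-th largest weight $v_i$ satisfies
$$n_iv_i\ge p(J_i)/M.\tag{12}$$

**Step 2: The hint.** Let $q$ be the power of two in $(16R\Gamma M^2,\,32R\Gamma M^2]$. For $\zeta\in\mathbb F_q$, the *fingerprint* of a block is the value at $\zeta$ of the polynomial whose coefficients are the binary digits of its index. Two distinct blocks of equal height have the same fingerprint for at most $M$ values of $\zeta$.

Let $U_i$ be the union of the blocks inside $A_i$ that have the same height and fingerprint as $J_i$. The sets $A_i$ and $J_i$ do not depend on $\zeta$. So, for uniform $\zeta$,
$$\mathbb E\sum_{i=1}^R\frac{p(U_i\setminus J_i)}{p(J_i)}\le\frac{R\Gamma M}{q}<\frac1{16M}.$$
We can thus fix a single $\zeta$ such that
$$p(U_i\setminus J_i)<\frac{p(J_i)}{16M}\qquad\text{for all }i\le R.\tag{13}$$
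The hint consists of $\zeta$ and, for each $i\le R$, the height and fingerprint of $J_i$, the number $n_i$, and one bit that identifies $A_{i+1}$ within $J_i$. It has at most $q(2M^2q)^R\le(64R\Gamma M^4)^{R+1}$ values.

**Step 3: The learner.** In round $i$, the learner computes $U_i$ from $A_i$ and the hint. It rejects arms of $U_i$ successively, using fresh samples. When $k$ arms are alive, it brings each of them to $t_k=\lfloor T/(RMk)\rfloor$ pulls and rejects one with smallest empirical mean. The round ends when $n_i$ arms remain. It uses at most $\sum_{k\le K}t_k\le T/R$ pulls.

The learner takes for $J_i$ the block of the announced height that contains a strict majority of the remaining arms, and deduces $A_{i+1}$. After round $R$ it returns the arm in $J_R$. If an instruction cannot be carried out, it returns an arbitrary arm. It suffices to bound the probability that a round started from the correct $A_i$ fails to find $J_i$.

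**Step 4: Analysis of one round.** Drop the index $i$, and put $x=\sigma/\sqrt v\ge\sigma$ and $Q=2Mn/\sigma^2$. Call the $n$ heaviest arms of $J$ *good*. Their gaps are at most $x$. For $y\ge\sigma$, an arm of gap at most $y$ has weight at least $\sigma^2/y^2$. By (12) and (13), $p(U\setminus J)<nv/16$ and $p(U)\le2Mn$. Therefore:

(i) fewer than $n/4$ arms of $U\setminus J$ have gap at most $2x$;

(ii) for every $y\ge\sigma$, at most $Qy^2$ arms of $U$ have gap at most $y$.

Put $\varepsilon_k=\frac16\sqrt{k/Q}$. Call an arm *unlucky* if, for some $k\le K$, the mean of its first $t_k$ rewards in this round is off by more than $\varepsilon_k$, and *lucky* otherwise. Since $t_k\ge T/(2RMk)$, each arm is unlucky with probability at most $2K\exp(-T/(36RMQ))$, independently of the others. The probability that at least $n/4$ arms are unlucky is thus at most
$$(2K^2)^K\exp\Big(-\frac{nT}{144RMQ}\Big)=(2K^2)^K\exp\Big(-\frac{\sigma^2T}{288RM^2}\Big).$$

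Suppose that fewer than $n/4$ arms are unlucky. If no lucky good arm is rejected, then more than $3n/4$ of the remaining arms lie in $J$.

Otherwise, a lucky good arm is rejected when $k>n$ arms are alive. More than $3k/4$ of these arms are lucky, and each of those has gap at most $x+2\varepsilon_k$. If $2\varepsilon_k>x$, then (ii) bounds their number by $Q(4\varepsilon_k)^2=4k/9$, a contradiction. So their gaps are at most $2x$. Every remaining arm outside $J$ is then unlucky or counted in (i), and there are fewer than $n/2$ such arms.

In both cases the round finds $J$. A union bound over the $R$ rounds finishes the proof. ∎

### 5.4 Proofs of Theorems 1, 2 and 3

**Step 1: The upper bounds.** Corollary 5 gives a price of at most $\frac12(1+26/\sqrt s)(W+Cs^{3/2})$. Taking $s=\lceil\sqrt W\rceil$ proves the upper bound of Theorem 1.

For Theorem 3, put $E=64M^5$, $R=\lceil\sqrt{\log B/\log E}\,\rceil\le M$ and $\Gamma=B^{1/(R+1)}/E$. Since $\log B\ge\log\log K\ge1$, both $(2E)^{R+1}$ and $B^{1/(R+1)}$ are at most $\exp(C\sqrt{\log B\log\log K})$.

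If $\Gamma\ge2$, the hint of Theorem 6 has at most $B$ values, and the price is at most
$$576M^3\,\Gamma^{-R}\le(2E)^{R+1}B^{1/(R+1)}/B.$$
If $\Gamma<2$, then $B<(2E)^{R+1}$, and the constant price given by Theorem 1 suffices.

**Step 2: A change of measure.** Let $\nu$ be a collection of Bernoulli arms, and let $\mathcal G$ be obtained by changing the mean of arm $a$ from $p$ to $p'$. Consider any strategy that makes a bounded number of pulls, $T_a$ of them on arm $a$, and any event $\mathcal E$ determined by its run. Lemma 1 of Kaufmann et al. (2016) states that $\mathbb E_\nu[T_a]\,\mathrm{kl}(p,p')\ge\mathrm{kl}(\mathbb P_\nu(\mathcal E),\mathbb P_{\mathcal G}(\mathcal E))$, where $\mathrm{kl}$ is the Bernoulli divergence. Hence
$$\mathbb E_\nu[T_a]\,\mathrm{kl}(p,p')\ge\mathbb P_\nu(\mathcal E)\log\frac1{\mathbb P_{\mathcal G}(\mathcal E)}-\log2.\tag{14}$$
We also use that $\mathrm{kl}(p,p')\sim2(p-p')^2$ as $p,p'\to1/2$.

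From now on, fix a learner whose price is less than $\Lambda'$. On any finite family of problems, $\log(1/e_T)\ge T/(\Lambda'H)$ for all large $T$.

Let $\mathcal G^k$, for $k$ in some set of arms, be obtained from $\nu$ by making arm $k$ the best arm, and let $\mathrm{kl}_k$ be the corresponding divergence. Suppose that these problems receive at most $B'$ distinct hints. Run on $\nu$ the strategy designated for $\mathcal G^k$. Let $\tau_k$ be its expected number of pulls of arm $k$, and $\pi_k$ its probability of returning $k$. Grouping the problems by hint gives $\sum_k\tau_k\le B'T$ and $\sum_k\pi_k\le B'$. Applying (14) to the event that $k$ is not returned, and summing over $k$, we get
$$\sum_k\frac{1-\pi_k}{H(\mathcal G^k)\,\mathrm{kl}_k}\le\Lambda'B'+o(1)\qquad(T\to\infty).\tag{15}$$

**Step 3: The lower bounds of Theorem 1.** Label the arms $0,\dots,m$. Let $\varepsilon\in(0,1/4)$, and take positive numbers with $y_m\le\varepsilon$ and $y_k\le\varepsilon^2y_{k+1}$. In $\nu$, arm $0$ has mean $1/2$ and arm $k\ge1$ has mean $1/2-\varepsilon y_k$. In $\mathcal G^k$, for $1\le k\le m$, arm $k$ is raised to $1/2+x_ky_k$, with $x_k\in[1/2,2]$.

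In $\mathcal G^k$, the $k$ arms $0,\dots,k-1$ have gap $(x_k+O(\varepsilon))y_k$. The other suboptimal arms have gap at least $y_k/\varepsilon$. So, as $\varepsilon\to0$, uniformly in the other choices,
$$y_k^2H(\mathcal G^k)=k/x_k^2+o(1),\qquad H(\mathcal G^k)\,\mathrm{kl}_k\to2k.\tag{16}$$
Since $0\le\pi_k\le1$ and $\sum_k\pi_k\le B'$, we have
$$\sum_{k=1}^m\frac{1-\pi_k}k\ge\sum_{B'<k\le m}\frac1k\ge\log\frac K{B'+1}.$$
Letting $T\to\infty$ and then $\varepsilon\to0$ in (15) yields
$$\Lambda'\ge\frac1{2B'}\log\frac K{B'+1}.\tag{17}$$
With $B'=B$, this is the first lower bound.

For the second, let all the means in $\nu$ be $1/2$, and raise each of the $K$ arms in turn by $\varepsilon$. These problems have the same gaps, so $B'=1$ for a hint that depends only on the gaps. Moreover $\sum_k(1-\pi_k)=m$ and $H(\mathcal G^k)\,\mathrm{kl}_k\to2m$. Then (15) gives $\Lambda'\ge1/2$.

**Step 4: Hints that depend only on $H$.** Such a hint is constant on some unbounded set $S$ of complexities. Choose $\omega_m,\dots,\omega_1\in S$ in this order, each so large that the numbers $y_k=\sqrt{k/\omega_k}$ satisfy the conditions of Step 3.

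By (16), for small $\varepsilon$ the quantity $y_k^2H(\mathcal G^k)$ exceeds $k$ at $x_k=1/2$ and is below $k$ at $x_k=2$. By continuity, we can choose $x_k$ so that $H(\mathcal G^k)=\omega_k$. All the problems then receive the same hint, and (17) holds with $B'=1$.

**Step 5: Fixed schedules.** Let $i_0=\lfloor\log_4(K/2)\rfloor$, which we may assume positive, and let $j_i=4^i/2$ for $1\le i\le i_0$. Pass to a subsequence of budgets along which the schedule of each strategy $b$ satisfies $n^b_j/T\to q^b_j$ for all $j$.

The sequence $q^b$ is nonincreasing with sum at most $1$, so $\sum_ij_iq^b_{j_i}\le4/3$. Hence at least half of the indices $i$ satisfy
$$j_iq^b_{j_i}\le\frac8{3i_0}.\tag{18}$$
Repeatedly choose an index that satisfies (18) for at least half of the strategies not yet covered. This gives a set $I$ with $|I|\le\log_2(2B)$ that contains such an index for every strategy.

Consider a Bernoulli problem with best mean $1/2$ and, for each $i\in I$, a group of $4^i$ arms of gap $2^i\varepsilon$. Give all other arms gap $1/4$. Then $\varepsilon^2H\to|I|$ as $\varepsilon\to0$. Let $b$ be the hint of this problem, let $i\in I$ satisfy (18) for $b$, and write $j=j_i$.

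Obtain $\nu$ by lowering the best arm into group $i$, which now has $4^i+1$ identical arms. Raising any one of them to $1/2$ gives a problem with the same gaps, and hence with hint $b$.

In any run of strategy $b$, at most $j-1$ arms are pulled more than $n^b_j$ times, and one arm is returned. So some arm $a$ of the group satisfies $\mathbb P_\nu(\mathcal E)\ge1/2$, where $\mathcal E$ is the event that $T_a\le n^b_j$ and $a$ is not returned. Apply (14) to the strategy halted just before it would pull $a$ for the $(n^b_j+1)$-th time, and let $T\to\infty$. This gives
$$q^b_j\,\mathrm{kl}\big(\tfrac12-2^i\varepsilon,\tfrac12\big)\ge\frac1{2\Lambda'H}.$$
As $\varepsilon\to0$, the product of $H$ and this divergence is $(4+o(1))|I|\,j$, uniformly over $i\in I$. With (18), we obtain $\Lambda'\ge3i_0/(64|I|)$. This proves the second bound of Theorem 2. ∎

## 6. Wrong hints

At the cost of a constant factor, the learner need not trust the hint. It can run the designated strategy on one third of the budget and Successive Rejects on another third. It then pulls each of the two returned arms $\lfloor T/6\rfloor$ times and keeps the one with the higher empirical mean.

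If either arm is $a^*$, the comparison fails with probability at most
$$\exp\big(-\lfloor T/6\rfloor\Delta_1^2/2\big)\le\exp\big(-\lfloor T/6\rfloor/(2H)\big).$$
With the hint of Corollary 5, this learner has price $O(1+\log(K)/B)$ when the hint is correct, and $O(\log K)$ whatever hint it receives.

## Conclusion

The price of adaptation in fixed budget best arm identification is, up to constants, the cost of guessing one integer among about $\log K$: the rounded depth of the problem. For $B=o(\log K)$, a hint with $B$ values divides the price by $B$ to first order, and no hint does better. Hints about $H$ and hints that select a fixed schedule cannot achieve this.

For longer hints, we have determined the price only up to a factor $\exp(O(\sqrt{\log B\log\log K}))$. Whether the lower bound of Theorem 1 gives the exact order for all $B\le K/4$ remains open.
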